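\documentclass[onefignum,onetabnum]{siamart220329}
\usepackage{amsmath,amssymb,amsopn}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\tridiag}{tridiag}
\newcommand{\ed}{\dot{\varepsilon}}
\newcommand{\eb}{\bar{\varepsilon}}
\newcommand{\td}{\dot{\tau}}
\newcommand{\tb}{\bar{\tau}}
\newcommand{\TG}{\mathcal{TG}}

\title{Rounding-Error Lower Bounds for Multigrid $W$-Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rounding errors perturb a multigrid $V$-cycle by $O(\kappa^{1/2}\varepsilon)$ in energy, where $\kappa$ is the condition number and $\varepsilon$ is the unit roundoff. This paper shows that the estimate cannot be extended to $W$-cycles. For Galerkin hierarchies with bounded components, adjoint pre- and post-relaxation, and McCormick's smoothing property, the worst-case convergence threshold of the $W$-cycle in the standard normwise error model is $\kappa\varepsilon\asymp1$. This doubles the number of bits required. The gap also occurs under rounding to nearest. For a one-dimensional reaction-diffusion problem and two specified residual implementations, iterative refinement converges with $V$-cycles but diverges with $W$- and $F$-cycles when, up to constants, $\varepsilon^{-1}\le\kappa\le\varepsilon^{-2}$. The analysis rests on a two-grid estimate that grows only with the square roots of the norms of the relaxation matrices, an exponent that is optimal in the model.
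\end{abstract}

\section{Introduction and Notation}

We study how much precision a multigrid cycle needs in order to reduce the error in
\begin{equation}
Ay=r,
\label{ayr}
\end{equation}
where $A\in\mathbb{R}^{n\times n}$ is sparse and symmetric positive definite, with condition number $\kappa$. McCormick and Tamstorf \cite{MT} analyze a two-grid cycle with pre-relaxation, post-relaxation, and an inexact coarse solve. For relaxation matrices of bounded size and unit roundoff $\ed$, they bound its rounding error in energy by $O(\kappa^{1/2}\ed)$. This carries the $V(1,0)$ theory of \cite{MBT,TBM} over to general $V$-cycles, for which about $\frac12\log_2\kappa$ bits therefore suffice.

In exact arithmetic, the $W$-cycle inherits two-grid convergence more easily than the $V$-cycle does \cite{TOS}. One might expect it to inherit the estimate of \cite{MT} as well. We show that it does not. Our results are as follows.
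\begin{itemize}
\item Theorem~\ref{thm:tg} gives upper and lower bounds for the two-grid rounding error in terms of the strength of relaxation. It replaces the linear dependence on the norm of the pre-relaxation matrix in \cite{MT} by a square root, and it corrects the dependence on post-relaxation.
\item Theorems~\ref{thm:suff} and~\ref{thm:nec} show that $\log_2\kappa+O(1)$ bits are sufficient and necessary for the $W$-cycle. They concern the worst case in the error model and apply to every hierarchy that satisfies the assumptions of Section~\ref{cycles}.
\item Theorem~\ref{thm:fp} gives a one-dimensional finite element example in actual binary arithmetic. Up to additive constants and a parity condition, with any number of bits between $\frac12\log_2\kappa$ and $\log_2\kappa$, the $V$-cycle has convergence factor $0.4$ while the $W$- and $F$-cycles diverge.
\end{itemize}

Several ingredients are known. Rounding the solution can cost $\kappa^{1/2}\ed$ in energy \cite[Remark 4.2]{MBT}. The product of $\kappa$ and the roundoff used for the residual appears in upper bounds for iterative refinement \cite{CH}, \cite[Theorem 4.1]{MBT}, and our estimate (\ref{double}) is of that type. Rounding $A$ perturbs the solution by $O(\kappa\ed)$ but has little effect on the $V$-cycle \cite[Section 4]{TBM}, and our example builds on this contrast. Further upper bounds for $V$-cycles, aimed at incomplete Cholesky relaxation, are given in \cite{Vacek}. We know of no earlier rounding-error lower bound that separates $W$- or $F$-cycles from $V$-cycles.

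Our notation follows \cite{MT}. Let $\|\cdot\|$ be the Euclidean norm and $\|\cdot\|_A=\|A^{1/2}\cdot\|$ the energy norm. Interpolation $P$ has full column rank, and $A_c=P^tAP$ has condition number $\kappa_c$. We choose units on each level so that $\|A\|=\|A_c\|=1$. This rescaling is made only in the analysis. Thus,
\begin{equation}
\|w\|_A\le\|w\|\le\kappa^{1/2}\|w\|_A
\quad\text{and}\quad
\|w\|\le\|A^{-1}w\|_A\le\kappa^{1/2}\|w\|.
\label{norms}
\end{equation}
The energy-orthogonal projections associated with coarsening are $\Pi=PA_c^{-1}P^tA$ and $T=I-\Pi$. Pre- and post-relaxation have error propagation matrices $G_M=I-MA$ and $G_N=I-NA$, both assumed to have energy norm at most $1$. We measure their strength by
\[
s_M=\|MA^{1/2}\|\quad\text{and}\quad s_N=\|A^{1/2}N\|.
\]
Write $u=A^{-1}r$ and $\td=\kappa^{1/2}\ed$. A solver for (\ref{ayr}), linear or not, \emph{has factor $\rho$} if its output satisfies $\|y-u\|_A\le\rho\|u\|_A$ for every $r$. The letter $C$ denotes a constant that may change between occurrences and never depends on $n$, the precisions, or the number of levels. We write $a\asymp b$ if $b/C\le a\le Cb$.

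Section~\ref{models} states the error models and Section~\ref{cycles} describes the cycles. The two-grid and multilevel theories follow in Sections~\ref{twogrid} and~\ref{multi}. Section~\ref{example} contains the floating-point example, and Section~\ref{conclusion} concludes.

\section{Rounding-Error Models}
\label{models}

We use the normwise models of \cite{MT}, which derive from \cite{Higham}, and collect their sparsity-dependent constants into one number $\alpha\ge1$. The error $\delta$ in each operation obeys
\begin{equation}
\begin{aligned}
\fl(v\pm w)&=v\pm w+\delta, & \|\delta\|&\le\alpha\ed\|v\pm w\|,\\
\fl(Aw-r)&=Aw-r+\delta, & \|\delta\|&\le\alpha\ed(\|w\|+\|r\|),\\
\fl(Pw)&=Pw+\delta, & \|\delta\|&\le\alpha\ed\|w\|,\\
\fl(Mw)&=Mw+\delta, & \|\delta\|&\le\alpha_M\ed\|w\|.
\end{aligned}
\label{model}
\end{equation}
The first line with $w=0$ covers rounding a vector, and the second allows for rounding the entries of $A$. The third also applies to $P^t$, and the fourth applies to $N$ with a constant $\alpha_N$. We take $\alpha$ large enough that $\|P\|\le\alpha$ and $\kappa_c\le\alpha\kappa$. Overflow and underflow are ignored.

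A computation is \emph{admissible} if its errors obey (\ref{model}). Our upper bounds hold for all admissible computations. The lower bounds in Sections~\ref{twogrid} and~\ref{multi} exhibit admissible computations, so they limit every analysis based on (\ref{model}). In Section~\ref{example}, the errors are those produced by rounding to nearest.

\section{Two-Grid and Multilevel Cycles}
\label{cycles}

Algorithm~\ref{alg:tg} is the cycle of \cite{MT}, except that any solver is permitted on line 5. The choice made in \cite{MT} is $d_c=B_cA_c^{-1}r_c$ for a matrix $B_c$.

\begin{algorithm}[H]
\footnotesize
\caption{Two-Grid Cycle ($\TG$)}
\label{alg:tg}
\begin{algorithmic}[1]
\State $\hat r\gets r$ \Comment{Round the input}
\State $y_\mu\gets M\hat r$ \Comment{Pre-relaxation}
\State $r_\mu\gets Ay_\mu-\hat r$
\State $r_c\gets P^tr_\mu$
\State $d_c\gets$ approximate solution of $A_cd_c=r_c$ \Comment{Coarse solver}
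\State $d\gets Pd_c$
\State $y_\nu\gets y_\mu-d$
\State $r_\nu\gets Ay_\nu-\hat r$
\State $r_N\gets Nr_\nu$
\State $y\gets y_\nu-r_N$ \Comment{Post-relaxation}
\end{algorithmic}
\end{algorithm}

Now consider levels $j=1,\dots,\ell$, where $\ell\ge2$, $A_\ell=A$, and $A_{j-1}=P_j^tA_jP_j$. A \emph{cycle} on level $1$ solves exactly and rounds the result. A cycle on level $j>1$ is $\TG$ with a coarse solver that is either one cycle on level $j-1$ or the \emph{double visit} to that level in Algorithm~\ref{alg:dv}.

\begin{algorithm}[H]
\footnotesize
\caption{Double Visit to Level $j$}
\label{alg:dv}
\begin{algorithmic}[1]
\State $y'\gets$ result of a cycle for $A_jy'=r$
\State $r'\gets A_jy'-r$ \Comment{Linking residual}
\State $y''\gets$ result of a cycle for $A_jy''=r'$
\State $y\gets y'-y''$
\end{algorithmic}
\end{algorithm}

The $V$-cycle has no double visits. The coarse solver of a $W$-cycle consists of two $W$-cycles, and that of an $F$-cycle consists of an $F$-cycle followed by a $V$-cycle. Level $j$ uses unit roundoff $\ed_j$, except that linking residuals use $\eb_j\le\ed_j$. Put
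\[
\td_j=\kappa_j^{1/2}\ed_j\quad\text{and}\quad\tb_j=\kappa_j\eb_j.
\]

For multilevel cycles, we assume on each level $j>1$ that $N=M^t$ and $\|M\|,\alpha_M,\alpha_N\le\alpha$. We then write $G=G_M$, so that $G_N=G^*$, where the star denotes the energy adjoint. We also assume McCormick's smoothing property \cite{McC85}: there is a level-independent $\rho_*\in(0,1)$ such that
\begin{equation}
\|TGe\|_A^2+\rho_*\|\Pi Ge\|_A^2\le\rho_*\|e\|_A^2\quad\text{for all }e.
\label{smooth}
\end{equation}
Since $\|\Pi Ge\|_A\le\|e\|_A$, it follows for every $\rho_c\ge0$ that
\begin{equation}
\|TGe\|_A^2+\rho_c\|\Pi Ge\|_A^2\le\max(\rho_*,\rho_c)\|e\|_A^2.
\label{smooth2}
\end{equation}
The multilevel assumptions are not used in Section~\ref{twogrid}.

For general $M$ and $N$, the parameters $\eta_M=\|M\|$ and $\eta_N=\|N\|_A$ of \cite{MT} are related to ours by
\begin{equation}
s_M^2\le2\eta_M,\qquad s_N^2\le2\min(\|N\|,\eta_N),\qquad s_M\le2\kappa^{1/2}.
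\label{seta}
\end{equation}
To see this, note that $\|G_M\|_A\le1$ and $\|G_N\|_A\le1$ give $MAM^t\le M+M^t$ and $N^tAN\le N+N^t$. They also show that $A^{1/2}MA^{1/2}$ and $A^{1/2}NA^{1/2}$ have norm at most $2$. Hence $s_M\le2\kappa^{1/2}$ and $s_N^2\le\|A^{1/2}NA^{-1/2}\|\,\|A^{1/2}N^tA^{1/2}\|\le2\eta_N$.

\section{Finite Precision Two-Grid Theory}
\label{twogrid}

The estimates in this section involve the parameter
\[
\omega=(1+s_M+s_N)\td+(\alpha_M+\alpha_N)\ed,
\]
and $C$ depends only on $\alpha$. Symbols from Algorithm~\ref{alg:tg} denote computed quantities, and $u_c=A_c^{-1}r_c$.

\begin{thm}{\bf Two-Grid Upper and Lower Bounds.}
\label{thm:tg}
Suppose that $\omega\le1$.
\begin{itemize}
\item[(a)] If the coarse solver has factor $\rho_c$, then
\begin{align}
\|Pu_c+\Pi G_Mu\|_A&\le C\omega\|u\|_A,\label{rep1}\\
\|y-u+G_N(TG_Mu+P(d_c-u_c))\|_A&\le C(1+\rho_c)\omega\|u\|_A.\label{rep2}
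\end{align}
\item[(b)] Let $d_c=B_cu_c$ with $\|B_c-I\|_{A_c}\le1$, and let $y^*$ be the result in exact arithmetic. The supremum $\Delta$ of $\|y-y^*\|_A/\|u\|_A$ over all $r\ne0$ and all admissible computations satisfies $\Delta\le C\omega$.
\item[(c)] Suppose in (b) that the two exact cycles obtained by omitting either pre- or post-relaxation have factor $\rho<1$. Then
\[
\Delta\ge\tfrac15(1-\rho)^2(1+s_M+s_N)\td.
\]
\end{itemize}
\end{thm}

\begin{proof}
Let $\|u\|_A=1$ and $\vartheta=1+\rho_c$, and let $\delta_i$ be the error committed on line $i$. We go through the algorithm using (\ref{norms}), (\ref{model}), and $\omega\le1$.
\begin{itemize}
\item Line 1. With $\hat u=A^{-1}\hat r$, we have $\|\hat u-u\|_A\le\alpha\td$ and $\|\hat r\|\le\|\hat u\|_A\le C$.

\item Line 2. The error $e_\mu=y_\mu-\hat u$ equals $-G_M\hat u+\delta_2$. Thus,
\[
\|e_\mu+G_Mu\|_A\le C\omega\quad\text{and}\quad
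\|y_\mu\|\le s_M\|\hat u\|_A+\|\delta_2\|\le C(1+s_M).
\]

\item Lines 3--4. We have $r_\mu=Ae_\mu+\delta_3$ with $\|\delta_3\|\le C(1+s_M)\ed$. Hence $\|r_\mu\|\le C$ and $\|\delta_4\|\le C\ed$. Now (\ref{rep1}) follows from
\begin{equation}
Pu_c=\Pi e_\mu+\Pi A^{-1}\delta_3+PA_c^{-1}\delta_4.
\label{uc}
\end{equation}

\item Lines 5--7. By (\ref{rep1}), $\|d_c\|_{A_c}\le C\vartheta$. This gives, in turn, $\|\delta_6\|\le C\vartheta\td$, $\|y_\mu-d\|_A\le C\vartheta$, and $\|\delta_7\|\le C\vartheta\td$. The error $e_\nu=y_\nu-\hat u=e_\mu-Pd_c-\delta_6+\delta_7$ therefore satisfies
\[
\|e_\nu+TG_Mu+P(d_c-u_c)\|_A\le C\vartheta\omega.
\]

\item Lines 8--9. We have $r_\nu=Ae_\nu+\delta_8$ with $\|\delta_8\|\le C\vartheta\td$. Hence $\|N\delta_8\|_A\le C\vartheta s_N\td$, $\|r_\nu\|\le C\vartheta$, and $\|\delta_9\|\le C\vartheta\alpha_N\ed$.

\item Line 10. Since $y_\nu-r_N=\hat u+G_Ne_\nu-N\delta_8-\delta_9$, we obtain $\|\delta_{10}\|\le C\vartheta\td$ and then (\ref{rep2}).
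\end{itemize}

In exact arithmetic, the left sides of (\ref{rep1}) and (\ref{rep2}) vanish. Subtracting the exact identities from the computed ones gives (b).

For (c), first let $u$ be an eigenvector of $A$ for its smallest eigenvalue, with $\|u\|_A=1$. Any $z$ with $\|z-u\|_A\le\rho$ satisfies $1-\rho\le\langle z,Au\rangle\le\kappa^{-1/2}\|z\|$. This applies to the exact values of both $y$ and $y_\nu$. Committing only the error $\delta_{10}$, or only $\delta_8$, in the worst direction therefore gives
\begin{equation}
\Delta\ge(1-\rho)\td\quad\text{and}\quad\Delta\ge(1-\rho)s_N\td.
\label{low1}
\end{equation}
Next choose $u$ with $\|u\|_A=1$ and $\|Mr\|=s_M$. Commit only the error $\delta_3$, taken to be a lowest eigenvector of $A$ of length $s_M\ed$. This changes $y$ by $(N-B)\delta_3$, where $B=N+G_NPB_cA_c^{-1}P^t$ is the matrix of the cycle without pre-relaxation. Thus,
\[
\Delta\ge(1-\rho)\|A^{-1}\delta_3\|_A-s_Ns_M\ed\ge(1-\rho)s_M\td-2s_N\td
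\]
by (\ref{seta}). With (\ref{low1}), this gives $s_M\td\le3\Delta/(1-\rho)^2$, and (c) follows.
\end{proof}

\begin{rem}
The bounds in (b) and (c) have the same order if $\alpha_M=O(\|M\|)$ and $\alpha_N=O(\|N\|)$, because $\|M\|\le\kappa^{1/2}s_M$ and $\|N\|\le\kappa^{1/2}s_N$. In that case, (\ref{seta}) gives $\Delta=O((1+\eta_M^{1/2}+\eta_N^{1/2})\td)$. The exponents cannot be lowered. For $\nu$ Richardson sweeps combined into $N=A^{-1}(I-(I-A)^\nu)$, we have $\eta_N\le\nu$, while $s_N^2\ge\nu/6$ whenever $A$ has an eigenvalue in $[1/\nu,2/\nu]$. The same holds for $M$.
\end{rem}

\begin{rem}
In Theorem 1 of the cited version of \cite{MT}, $\eta_N$ occurs only in terms of second order in $\ed$. The last step of that proof drops a factor $\eta_N$. This affects only constants for bounded relaxation, but the stated bound can fail otherwise. For example, let $a=2^{-2m-1}$, $\ed=a^2$, $t=(3+a)/2$, and
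\[
A=\frac12\begin{pmatrix}1+a&a-1\\a-1&1+a\end{pmatrix},\qquad
P=2^m\begin{pmatrix}1\\1\end{pmatrix},\qquad
r=at\begin{pmatrix}1\\1\end{pmatrix},
\]
with $M=I$, $N=A^{-1}$, $B_c=1$, and $m$ large. Round every operation to nearest and subtract $r$ last in each residual. Since $\fl((1\pm a)t)=t\pm3a/2$, both entries of $y_\nu$ equal $t$, both entries of $r_\nu$ equal $-a^2/2$, and both entries of $y$ equal $t+a/2$. The relative error is $a/(3+a)\approx\kappa\ed/3$, whereas the bound in \cite{MT} is $O(a^{3/2})$. The second cycle of a double visit plays the same role as this strong post-relaxation.
\end{rem}

\section{Finite Precision Multilevel Theory}
\label{multi}

We now impose the multilevel assumptions of Section~\ref{cycles} and suppose that $6\alpha\td_j\le1$ on every level. By (\ref{seta}), $\omega\le6\alpha\td_j\le1$ on level $j$. Constants may depend on $\alpha$ and $\rho_*$, and on $\rho$ and $g$ where these appear.

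\begin{lem}{\bf Recursion for the Factors.}
\label{lem:rec}
If its coarse solver has factor $\rho_c$, then a cycle on level $j>1$ has factor
\begin{equation}
\max(\rho_*,\rho_c)+C(1+\rho_c)\td_j.
\label{single}
\end{equation}
Suppose that the cycles in a double visit to level $j$ have factors $\rho'$ and $\rho''$, and that the error $\delta$ in the linking residual satisfies
\begin{equation}
\|A_j^{-1}\delta\|_{A_j}\le\beta\|y'\|_{A_j}+C\td_j\|A_j^{-1}r\|_{A_j}.
\label{beta}
\end{equation}
Then the double visit has factor
\begin{equation}
\rho'\rho''+\bigl(\beta+C(1+\beta)\td_j\bigr)(1+\rho')(1+\rho'').
\label{double}
\end{equation}
Every admissible computation satisfies (\ref{beta}) with $\beta=\alpha\tb_j$.
\end{lem}

\begin{proof}
Drop the subscript $j$ and let $\|u\|_A=\|w\|_A=1$. By (\ref{rep1}), the vector $\xi=P(d_c-u_c)$ satisfies $\|\xi\|_A\le\rho_c\|\Pi Gu\|_A+C\rho_c\td$. Hence
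\[
\langle G^*(TGu+\xi),w\rangle_A\le\|TGu\|_A\|TGw\|_A+\rho_c\|\Pi Gu\|_A\|\Pi Gw\|_A+C\rho_c\td.
\]
The Cauchy--Schwarz inequality, (\ref{smooth2}), and (\ref{rep2}) now give (\ref{single}).

For the double visit, put $\zeta=A^{-1}\delta$. Then $A^{-1}r'=y'-u+\zeta$, so
\[
\|y'-y''-u\|_A=\|(A^{-1}r'-y'')-\zeta\|_A\le\rho'\rho''+(1+\rho'')\|\zeta\|_A.
\]
Here $\|\zeta\|_A\le\beta(1+\rho')+C\td$, and the final subtraction adds at most $\alpha\td\|y'-y''\|_A$. This proves (\ref{double}). The last assertion follows from (\ref{norms}) and (\ref{model}).
\end{proof}

In particular, every cycle has factor $\rho_*$ in exact arithmetic.

\begin{thm}{\bf Sufficient Precision.}
\label{thm:suff}
For each $\rho\in(\rho_*,1)$ there is a $c>0$ with the following property. Suppose that $\tb_j\le c$ on every level that receives a double visit. Then the $W$-cycle has factor $\rho$ if $\max_j\td_j\le c$, and any cycle has factor $\rho$ if $\sum_j\td_j\le c$.
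\end{thm}

\begin{proof}
A cycle on level $1$ has factor $\alpha\td_1$. If the $W$-cycle on level $j$ has factor $\rho$, then Lemma~\ref{lem:rec} gives the factor $\max(\rho_*,\rho^2+Cc)+Cc\le\rho$ on level $j+1$. For general cycles, induction gives the factor $x_j=\rho_*+C\sum_{i\le j}\td_i\le\rho$ on level $j$. Indeed, a double visit to that level has factor $x_j^2+Cc\le x_j$ because $x_j-x_j^2\ge\rho_*(1-\rho)$, and (\ref{single}) completes the step.
\end{proof}

The condition on $\tb_j$ cannot be avoided. Let $E_j$ be the error propagation matrix of the exact $W$-cycle on level $j$. For $k<\ell$, consider the admissible $W$-cycle whose only error is to add $\eb_ky'$ to each linking residual on level $k$. This computation is linear. Denote its error propagation matrix on level $j>k$ by $E_j^{(k)}$.

\begin{thm}{\bf Necessary Precision.}
\label{thm:nec}
\begin{itemize}
\item[(a)] If $\kappa\ge C$, then both $\|E_\ell^{(\ell-1)}-E_\ell\|_A$ and the spectral radius of $E_\ell^{(\ell-1)}$ are at least $\kappa\eb_{\ell-1}/C$.
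\item[(b)] Suppose that there is a $g\in(0,1]$ such that
\begin{equation}
\|G_j^*P_jv\|_{A_j}\ge g\|v\|_{A_{j-1}}\quad\text{for all }v\text{ and }j>1.
\label{g}
\end{equation}
Then, for each $k<\ell$, the spectral radius of $E_\ell^{(k)}$ is at least
\[
\bigl(g^4(1-\rho_*)^2\,\tb_k\bigr)^{2^{\ell-k-1}}.
\]
\end{itemize}
\end{thm}

\begin{proof}
Put $Q_j=G_j^*P_j$, whose energy adjoint is $Q_j^*=A_{j-1}^{-1}P_j^tA_jG_j$. If the coarse solver has error propagation matrix $F$, then that of $\TG$ is
\begin{equation}
G_j^*T_jG_j+Q_jFQ_j^*.
\label{prop}
\end{equation}
Thus, each $E_j$ is self-adjoint and positive semidefinite in energy, and $E_k=I-BA_k$ with $B$ symmetric. By Algorithm~\ref{alg:dv}, the perturbed double visit has error propagation matrix
\begin{equation}
F=E_k^2+\eb_kB^2A_k.
\label{F}
\end{equation}
Both terms are self-adjoint and positive semidefinite in energy. By (\ref{prop}), so is each $E_j^{(k)}$, and its spectral radius equals its energy norm.

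For (a), take $k=\ell-1$ and drop the subscript $\ell$. By (\ref{prop}) and (\ref{F}), $E^{(k)}-E=\eb_kQB^2Q^tA$. This matrix is positive semidefinite in energy, with norm $\eb_k\|A^{1/2}QB\|^2$. It therefore suffices to prove that $\|A^{1/2}QB\|\ge\kappa^{1/2}/C$. Let $\phi$ be a lowest eigenvector of $A$ with $\|\phi\|_A=1$, so that $\|A\phi\|=\kappa^{-1/2}$. The exact cycle that uses just one $W$-cycle as its coarse solver has factor $\rho_*$ and error propagation matrix $G^*G-QBP^tAG$. Hence
\begin{align*}
1-\rho_*&\le1-\|G\phi\|_A^2+\|A^{1/2}QB\|\,\|P^t(I-AM)A\phi\|\\
&\le\bigl(2\alpha+\alpha(1+\alpha)\|A^{1/2}QB\|\bigr)\kappa^{-1/2},
\end{align*}
where we used $1-\|G\phi\|_A^2\le2\|MA\phi\|_A$. This proves (a).

For (b), the inequality $\|Br\|_{A_k}\ge(1-\rho_*)\|A_k^{-1}r\|_{A_k}$ gives
\[
\|B^2A_k\|_{A_k}=\|A_k^{1/2}B\|^2\ge(1-\rho_*)^2\kappa_k.
\]
By (\ref{g}), the energy norm of (\ref{prop}) is at least $g^2$ times that of $F$ whenever $F$ is self-adjoint and positive semidefinite. The numbers $z_j=g^2\|E_j^{(k)}\|_{A_j}$ thus satisfy $z_{k+1}\ge g^4(1-\rho_*)^2\tb_k$ and $z_{j+1}\ge z_j^2$, which proves (b).
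\end{proof}

Condition (\ref{g}) holds, for example, if $\|M_jA_j\|_{A_j}\le1-g$. Under this condition, we can also determine how fast the $W$-cycle deteriorates past its threshold.

\begin{cor}{\bf Growth Past the Threshold.}
\label{cor:growth}
Suppose that (\ref{g}) holds, $\kappa_j\asymp4^j$, and $\eb_j=\ed_j=\ed$ for all $j$. If $\kappa\ed$ exceeds a sufficiently large constant, then the smallest factor $\rho_\ell$ that is valid for all admissible $W$-cycles satisfies
\[
\log\rho_\ell\asymp(\kappa\ed)^{1/2}.
\]
\end{cor}

\begin{proof}
Since $\ed=\td_\ell^2/(\kappa\ed)$ is small, there is a level $k$ with $4^k\ed\asymp1$ on which Theorem~\ref{thm:suff} gives $\rho_k\le1$. Then $2^{\ell-k}\asymp(\kappa\ed)^{1/2}$. For $j\ge k$, Lemma~\ref{lem:rec} gives $1+\rho_{j+1}\le C4^{j-k}(1+\rho_j)^2$. Taking logarithms, dividing by $2^{j+1}$, and summing yields $\log(1+\rho_\ell)\le C2^{\ell-k}$. For the lower bound, apply Theorem~\ref{thm:nec}(b) on level $k+k_0$, where the constant $k_0$ is chosen so that $g^4(1-\rho_*)^2\tb_{k+k_0}\ge2$.
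\end{proof}

\section{Divergence Under Rounding to Nearest}
\label{example}

Fix an integer $m\ge4$, put $\chi=6\cdot2^m$, and consider
\[
-U''+\chi U=f\ \text{ on }(0,1),\qquad U(0)=U(1)=0.
\]
Linear finite elements on a uniform mesh of size $h_j$ give
\[
A_j=h_j^{-1}(K+\sigma_jD),\qquad\sigma_j=2^mh_j^2,
\]
where $K=\tridiag(-1,2,-1)$ and $D=\tridiag(1,4,1)$. Let $h_1$ be the largest power of $2$ with $\sigma_1\le\frac14$, and let $h_{j+1}=h_j/2$. We use linear interpolation and $M_j=N_j=(h_j/4)I$. Both $A_j$ and $K_j=h_j^{-1}K$ form Galerkin hierarchies, with condition numbers of order $h_j^{-2}$. Constants in this section depend only on $m$.

All levels use binary arithmetic with $p$ significant bits and round to nearest, with ties to even. Thus, $\eb_j=\ed_j=\ed=2^{-p}$. Residuals $A_jy-r$ are evaluated throughout in one of two ways.
\begin{itemize}
\item[(S)] \emph{Stored matrix.} The entries of $A_j$ are rounded to $p$ bits. Each residual entry is computed with at least $2p$ bits, in any order, and then rounded to $p$ bits.
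\item[(E)] \emph{Element by element.} The coefficients are exact, and every operation is rounded to $p$ bits. With zero boundary values and $k=i\pm1$, form
\[
\psi_{ik}=\fl(\sigma_jy_k+2\sigma_jy_i),\qquad z_{ik}=\fl(\psi_{ik}+y_i),\qquad b_{ik}=\fl(z_{ik}-y_k).
\]
Entry $i$ of the residual is $\fl(h_j^{-1}\fl(b_{i,i-1}+b_{i,i+1})-r_i)$.
\end{itemize}
Both implementations satisfy (\ref{model}) with $\alpha$ independent of $j$ and $p$. Iterative refinement for $Ax=b$ applies one cycle to $r=Ax-b$ and replaces $x$ by $x-y$. We take this outer residual and update to be exact, so that any failure is due to the cycle.

\begin{thm}{\bf Separation of the Cycles.}
\label{thm:fp}
There is a constant $C_0=C_0(m)$ such that the following holds for both (S) and (E) whenever $m+p$ is odd and $\kappa^{1/2}\ed\le1/C_0$.
\begin{itemize}
\item[(a)] The $V$-cycle has factor $0.4$.
\item[(b)] If $\kappa\ed\le1/C_0$, then the $W$- and $F$-cycles have factor $0.4$.
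\item[(c)] If $\kappa\ed\ge C_0$, then iterative refinement with $W$- or $F$-cycles diverges. Starting from the error $e^{(0)}=(\sin\pi ih_\ell)_i$, its errors satisfy
\[
\|e^{(s)}\|_A\ge(\chi/20)^s\|e^{(0)}\|_A,\qquad s=1,2,\dots.
\]
\end{itemize}
\end{thm}

Every $p$ has the required parity for one of $\chi=96$ and $\chi=192$. The idea of the proof is that the reaction term is rounded away on the fine levels. The $V$-cycle still receives it from the coarse levels. Double visits, however, iterate toward the solution of the fine-level equations, in which it is missing. Two lemmas prepare the proof. In their proofs, we scale out the power of two $h_j^{-1}$ and drop the subscript $j$.

\begin{lem}{\bf Smoothing.}
\label{lem:smooth}
The hierarchies $A_j$ and $K_j$ satisfy (\ref{smooth}) with $\rho_*=\frac13$.
\end{lem}

\begin{proof}
Let $A=K+\sigma D$ with $0\le\sigma\le\frac1{16}$, and let $S=I-K/4$. Then $G=(1-\sigma)S-\frac\sigma2I$. We must show that $2\|TGe\|_A^2\le\|e\|_A^2-\|Ge\|_A^2$.

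Subtracting from $v$ the linear interpolant of its values at even nodes leaves $(Kv)_i/2$ at odd nodes and zero elsewhere. Since $T$ gives the best approximation error in energy,
\begin{equation}
2\|Tv\|_A^2\le(1+2\sigma)\sum_{i\text{ odd}}(Kv)_i^2.
\label{interp}
\end{equation}
For any $z$, extended by zero at the boundary,
\[
\sum_{i\text{ odd}}(Sz)_i^2\le\frac18\sum_{i=0}^n(z_i+z_{i+1})^2=\frac12\langle Sz,z\rangle.
\]
By convexity, $\sum_{i\text{ odd}}(Gz)_i^2\le\frac{1-\sigma}2\langle Sz,z\rangle+\frac\sigma4\|z\|^2=\frac12\langle(G+\sigma I)z,z\rangle$. Apply these bounds with $v=Ge$ and $z=Ke$. The remaining matrices commute, so it suffices to consider an eigenvalue $4x$ of $K$, where $0<x<1$, and the corresponding eigenvalue $4t$ of $A$, where $t=x+\sigma(\frac32-x)\ge x$. The required inequality becomes
\[
2(1+2\sigma)x^2(1-t+\sigma)\le t^2(2-t).
\]
If $t\le\frac12$, it follows from $t\ge(1+2\sigma)x$ and $1-t+\sigma\le(1+2\sigma)(1-t)$. If $t\ge\frac12$, it follows from $0\le2(1+2\sigma)(1-t+\sigma)\le\frac94(\frac{17}{16}-t)\le2-t$.
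\end{proof}

For large $p$ with $m+p$ odd, define level $J$ by $\sigma_J=2\ed$ for (S) and by $\sigma_J=\ed/2$ for (E). Set
\[
H_j=\begin{cases}A_j,&j\le J,\\K_j,&j>J,\end{cases}
\qquad
\beta_j=\begin{cases}1/24,&j\le J-2,\\1/6,&j=J-1,\\1/3,&j=J,\\0,&j>J.\end{cases}
\]

\begin{lem}{\bf Computed Residuals.}
\label{lem:res}
Suppose that $\td_j\le1$. For all floating-point vectors $y$ and $r$ on level $j$, the computed residual is $H_jy-r+\delta$, where
\[
\|H_j^{-1}\delta\|_{H_j}\le(\beta_j+C\td_j)\|y\|_{H_j}+C\td_j\|H_j^{-1}r\|_{H_j}.
\]
\end{lem}

\begin{proof}
Call an error \emph{negligible} if its Euclidean norm is at most $C\ed(\|y\|_H+\|r\|)$. By (\ref{norms}), such errors are covered by the terms containing $\td$.

For (S), the matrix entries are $2+4\sigma$ and $-(1-\sigma)$. They are representable if $\sigma\ge2\ed$, and they round to $2$ and $-1$ if $\sigma\le\ed/2$. The stored matrix is therefore exactly $H$. The remaining error is at most $C\ed^2(\|y\|+\|r\|)+\ed\|Hy-r\|$, which is negligible.

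For (E), put
\[
w_i=|y_i-y_{i-1}|+|y_i-y_{i+1}|+\sigma|y_i|+|r_i|.
\]
Since $K\ge8h^2I$, we have $\|w\|\le C(\|y\|_K+\|r\|)$, so errors with entries $O(\ed w_i)$ are negligible. We have $\psi_{ik}=\sigma(2y_i+y_k)+O(\ed w_i)=O(w_i)$. Because $y_i$ is a floating-point number, $|z_{ik}-y_i|\le2|\psi_{ik}|$. All results formed after $z_{ik}$ are thus $O(w_i)$, and entry $i$ of the computed residual is
\begin{equation}
(Ky-r)_i+\sum_{k=i\pm1}(z_{ik}-y_i)+O(\ed w_i).
\label{entry}
\end{equation}
If $\sigma\le\ed$, then also $\psi_{ik}=3\sigma y_i+O(\ed w_i)$. There are three cases.
\begin{itemize}
\item $j<J$. Here $\ed\le3\beta_j\sigma$, so the error in forming $z_{ik}$ is at most $3\beta_j\sigma|y_i|+O(\ed w_i)$.

\item $j=J$. For $y_i\ne0$, write $|y_i|=t2^a$ with $a$ an integer and $1\le t<2$. The next floating-point number is $|y_i|+2\ed2^a$. Its distance from $(1+3\sigma)|y_i|$ is
\[
|\tfrac32t-2|\,\ed2^a\le\tfrac12t\,\ed2^a=\sigma|y_i|.
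\]
The distance to the set of floating-point numbers is a $1$-Lipschitz function. The error in forming $z_{ik}$ is thus again at most $3\beta_j\sigma|y_i|+O(\ed w_i)$. This also holds if $y_i=0$.

\item $j>J$. Here $3\sigma\le\frac38\ed$. If $|\psi_{ik}|<\frac12\ed|y_i|$, then $z_{ik}=y_i$. Otherwise $3\sigma|y_i|\le\frac34|\psi_{ik}|$, so $|\psi_{ik}|\le4|\psi_{ik}-3\sigma y_i|=O(\ed w_i)$. In either event, $z_{ik}-y_i=O(\ed w_i)$, and (\ref{entry}) proves the claim.
\end{itemize}
In the first two cases, (\ref{entry}) shows that $\delta$ is a negligible error plus a vector $\delta'$ with $|\delta_i'|\le6\beta_j\sigma|y_i|$. Since $A=(1-\sigma)K+6\sigma I\ge6\sigma I$,
\[
\|A^{-1}\delta'\|_A\le(6\sigma)^{-1/2}\|\delta'\|\le\beta_j(6\sigma)^{1/2}\|y\|\le\beta_j\|y\|_A.
\]
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fp}]
Since $\sum_j\td_j\le C\td_\ell$, parts (a) and (b) follow from Lemma~\ref{lem:smooth} and Theorem~\ref{thm:suff}. For (c), note that $\ed\le C_0^{-3}$ and $4^{\ell-J}\asymp\kappa\ed$. Choosing $C_0$ large therefore makes $J$ and $\ell-J$ as large, and $\sum_j\td_j$ as small, as needed below.
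\begin{itemize}
\item \emph{Levels up to $J$ solve the equation with $A_j$.} Apply Lemma~\ref{lem:rec} with $\beta=\beta_j+C\td_j$, as Lemma~\ref{lem:res} permits. By induction, all cycles on levels $j\le J-1$ have factor $\frac13+C\sum_{i\le j}\td_i\le0.34$, because $0.34^2+1.34^2/24<\frac13$. Since $0.34^2+1.34^2/6<0.42$, all cycles on level $J$ have factor $0.42$. Since $0.42^2+1.42^2/3<0.85$, every single or double visit to level $J$ has factor $0.85$.

\item \emph{These visits also converge for $K_J$.} We have $K_J\le A_J\le(1+\chi)K_J$. If such a visit maps $r$ to $y$, then
\begin{align*}
\|y-K_J^{-1}r\|_{K_J}^2-\|K_J^{-1}r\|_{K_J}^2
&=\langle K_Jy,y\rangle-2\langle r,y\rangle\\
&\le\|y-A_J^{-1}r\|_{A_J}^2-\|A_J^{-1}r\|_{A_J}^2\\
&\le-\tfrac14\langle A_J^{-1}r,r\rangle
\le-\frac{\|K_J^{-1}r\|_{K_J}^2}{4(1+\chi)}.
\end{align*}
As a solver for $K_Jy=r$, it therefore has factor $q_0=(1-\frac1{4(1+\chi)})^{1/2}$.

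\item \emph{Levels above $J$ solve the equation with $K_j$.} On these levels $\sigma_j\le\ed$, so the computation is also admissible for the hierarchy $K_j$. Apply Lemma~\ref{lem:rec} to that hierarchy, with $\beta=C\td_j$ from Lemma~\ref{lem:res}. By induction, every cycle on a level $j>J$ has factor $q_0+C\sum_{i\le j}\td_i\le q$ for $K_j$, where $q=(1+q_0)/2$. The factors $\rho_j$ of the $W$- or $F$-cycle for $K_j$ then satisfy
\[
\rho_{j+1}\le\max(\tfrac13,q\rho_j)+C\td_{j+1},\qquad j>J.
\]
Hence $\rho_\ell\le\max(\frac13,q^{\ell-J})+C\td_\ell\le0.4$. That is,
\begin{equation}
\|y-K_\ell^{-1}r\|_{K_\ell}\le0.4\,\|K_\ell^{-1}r\|_{K_\ell}\quad\text{for all }r.
\label{wrong}
\end{equation}

\item \emph{Iterative refinement diverges.} Write $K_\ell^{-1}A=I+\Theta$ and $h=h_\ell$. The discrete sine vectors are eigenvectors of $\Theta$, with eigenvalues $\theta_i=\chi/\lambda_i$, where
\[
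\lambda_i=\frac{6(1-\cos i\pi h)}{h^2(2+\cos i\pi h)}.
\]
These are the Ritz values of $-d^2/dx^2$, so $\lambda_i\ge i^2\pi^2$. Also $\lambda_1<10$ for $h=\frac18$, and hence for all finer meshes. Thus, $\theta_1\ge\chi/10\ge9.6$, and $\theta_i\le0.26\,\theta_1$ for $i\ge2$.

Split the current error as $e=e_1+e_\perp$, where $e_1$ is its component along the first sine vector. Let $|\cdot|$ denote the $K_\ell$-norm, and suppose that $|e_\perp|\le|e_1|$. Then
\[
|(I+\Theta)e|\le(1.11^2+0.37^2)^{1/2}\theta_1|e_1|\le1.2\,\theta_1|e_1|.
\]
By (\ref{wrong}) with $r=Ae$, the next error is $e^+=-\Theta e+\xi$, where $|\xi|\le0.48\,\theta_1|e_1|$. Consequently,
\[
|e_1^+|\ge0.52\,\theta_1|e_1|\quad\text{and}\quad
|e_1^+|-|e_\perp^+|\ge(0.74-0.48\sqrt2)\,\theta_1|e_1|\ge0.
\]
The condition $|e_\perp|\le|e_1|$ persists, and $e_1$ grows by a factor of at least $\chi/20$ in each step. The splitting is also orthogonal in the energy of $A$, so (c) follows.
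\end{itemize}
\end{proof}

\begin{rem}
Many codes implement a double visit by starting the second cycle from $y'$. Line 2 of Algorithm~\ref{alg:tg} then becomes $y_\mu\gets y'-M(Ay'-\hat r)$. Theorem~\ref{thm:fp} holds for this form too. In the proof of Theorem~\ref{thm:tg}(a), we now have $e_\mu=G(y'-u)+O(\td)$ and $\|\delta_3\|\le C\td$. The only additional term is $\Pi A^{-1}\delta_3$ in (\ref{uc}), which Lemma~\ref{lem:res} bounds by $\beta_j(1+\rho')+C\td$, with $H_j$ in place of $A$. The proof of (\ref{single}) then gives (\ref{double}) with $\rho''=\max(\rho_*,\rho_c)$, where $\rho_c$ is the factor of the coarse solver in the second cycle. This is all that the proof above uses.
\end{rem}

\begin{rem}
In \cite{MT}, the assembled matrices are assumed to be exactly representable. The separation persists under that assumption. Consider the system $-U_a''+6\sum_{b\ne a}U_b=f_a$ of $2^m+1$ equations. On every level, its nonzero matrix entries are powers of two up to sign. In (E), form $\psi_{ik}$ by pairwise summation of $\fl(h_j^2y_k+2h_j^2y_i)$ over the $2^m$ other fields. If all fields are equal, then this summation is exact and the computation reproduces the scalar one. Thus, (c) holds.

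The system matrix is orthogonally similar to the direct sum of $A_j$ and $2^m$ copies of $h_j^{-1}A'$, where $A'=K-h_j^2D$ and $K/3\le A'\le K$. For these copies, the argument for (\ref{interp}) gives $\|Tv\|_{A'}^2\le\frac92\|A'v\|^2$. Since $0\le G\le I$, we also have $\|A'Ge\|^2\le2(\|e\|_{A'}^2-\|Ge\|_{A'}^2)$. The system therefore satisfies (\ref{smooth}) with $\rho_*=0.9$, and Theorem~\ref{thm:suff} gives (a) and (b) with $0.95$ in place of $0.4$.
\end{rem}

\section{Conclusion}
\label{conclusion}

The square root in the estimates of \cite{MBT,MT,TBM} depends on the order in which a $V$-cycle does its work. With bounded relaxation, the residual of an iterate with large Euclidean norm is used only for relaxation on the same level. A double visit passes such a residual to the coarser levels, and its rounding error then gains a second factor of $\kappa^{1/2}$. Under the assumptions of Section~\ref{cycles}, a progressive precision scheme that keeps $\td_j$ constant, with $\eb_j=\ed_j$, therefore cannot guarantee $W$-cycle convergence as $\kappa$ grows. By Theorem~\ref{thm:suff}, it is enough to evaluate the linking residuals, including the matrix entries they use, with $\log_2\kappa_j+O(1)$ bits.

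Our lower bounds concern the standard recursive cycles and do not exclude more accurate residual formulas for particular problems. The growth in Corollary~\ref{cor:growth} is established for admissible errors, while under rounding to nearest we prove the geometric divergence in Theorem~\ref{thm:fp}. The constant $C_0$ that our proof yields is large, especially for the $F$-cycle, and we have not tried to optimize it.

\end{document}
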